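# The Value of the Final Average in Federated Learning With Multiple Edge Servers

Claude

*Autonomous unpublished manuscript*

***Abstract*— In FedMes, $L$ edge servers train without a cloud, exchange information through clients in overlapping cells, and average their models once at the end. We determine how much this final average can contribute in the worst case over smooth, $\mu$-strongly convex losses in dimension $d\ge2$ with condition number at least 3. Suppose that each server's model is an arbitrary function of at most $N$ independent samples with gradient variance $\sigma^2$. We prove that the mean squared error of the average is at least of order $\sigma^2/[\mu^2N(1+(\ln L)/d)]$, however the servers' samples overlap. A new estimator attains this order when the samples are disjoint, the noise is isotropic and sub-Gaussian, the condition number is bounded, and $\ln L\le N$. In that setting, averaging $L$ models is worth $\Theta(1+(\ln L)/d)$ servers rather than $L$. For $d\ge\ln L$, we obtain the optimal error of FedMes-type protocols with unrestricted messages on every cell topology. On a hexagonal layout, such protocols need $\Omega(\sqrt L)$ rounds to reach the error of pooled data, even when all clients have the same data distribution.**

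***Index Terms*— Federated learning, edge server, model averaging, lower bound.**

## I. Introduction

Federated learning (FL) [2] trains a model by repeated exchanges between clients and a server. A server at the network edge responds quickly but covers few clients. FedMes, proposed by Han, Choi, Park and Moon [1], therefore uses $L$ edge servers (ESs) and no cloud. Information crosses cell boundaries in two ways. During training, clients in overlapping areas carry it one cell per round. After training, the $L$ edge models are averaged.

The first mechanism is local, so in a large network any benefit from distant data must come from the second. The convergence bound of [1], proved for $L=3$, has a first term in which the gradient noise is divided by the total number of clients. Its second term measures disagreement between models. It is natural to hope that better weights, momentum or bias correction would leave only the first term, at least when the data are independent and identically distributed (IID).

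We show that this is impossible on large layouts. Averaging removes variance but preserves bias. Under smoothness and strong convexity alone, the bias of every local estimator can be of the same order as its error.

### A. Main Contributions

Our key idea is to make one coordinate of the optimal model a secret bit, whose shares are stored in the mean gradient. The samples that reach one ES reveal almost nothing about the bit. Since expectation is linear, a sum of edge models cannot recover it either.

Below, $N$ bounds the number of samples that can influence one ES, and the lower bounds assume $d\ge2$ and condition number at least 3.

- We prove that a linear combination of $L$ edge models improves on the worst-case error of one ES by a factor of at most $O(1+(\ln L)/d)$ (Theorem 1). Local computation and overlaps are unrestricted.
- We attain this factor for disjoint samples, isotropic sub-Gaussian noise, bounded condition number and $\ln L\le N$ (Theorem 2).
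- For $d>40\log_2(2L)$, we show that bounded derivatives of order $p+1$ still leave an error of order $N^{-p}$ (Theorem 3). Under a variance bound alone and for $d\ge40N+2$, every $N$-sample estimator has worst-case bias of order at least $N^{-1/2}$ (Proposition 1).
- We derive limits on FedMes-type protocols for the three data scenarios considered in [1].

### B. Related Works

Convergence with overlapping cells is studied in [1], [3], [4], and decentralized stochastic gradient descent is analyzed in [5]. These analyses concern particular update rules. The network lower bound of [6] uses different losses at different nodes and restricts the operations of the algorithm. Our main bound holds for identical clients and arbitrary operations.

The closest line of work is one-shot averaging. Zhang, Duchi and Wainwright [7] obtain error $O(1/(LN)+N^{-2})$ by averaging empirical minimizers when Hessians are Lipschitz. With one more derivative, their bias correction replaces $N^{-2}$ by $N^{-3}$. Shamir, Srebro and Zhang [8] give an example on which these particular estimators do no better than one machine. Averaged empirical minimizers are studied further in [9], weighted averaging in [10], and the iterate bias of local gradient steps in [11]. We optimize over all local estimators. In particular, Theorem 3 shows that no local estimator improves the two exponents of [7] once $d$ is logarithmic in $L$.

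Woodworth et al. [12] prove a lower bound for intermittent communication that, with one round, also severely limits parallel speed-up. It permits any merging rule, but it concerns stochastic gradient queries in a dimension polynomial in the number of machines. Our bound permits only linear merging. In return, each sample reveals its entire loss function, the servers may share samples, and the dependence on the dimension is sharp. Nonlinear merging under bit constraints is studied in [13]. The estimators of [14] achieve bias $\epsilon$ with logarithmic expected cost but roughly $\epsilon^{-2}$ worst-case cost. Proposition 1 shows that the latter is necessary in high dimension.

Several ingredients are borrowed. Secret sharing from linear codes is due to Massey [15], and its connection with polynomial degree is developed in [16]. Moment-matching priors and unbiased estimation of polynomial approximations come from functional estimation [17], [18]; see [19] for their connection with bias. Bump functions on packings appear in [20]. Our Fourier estimate is a form of the low-degree method [21], and our estimator uses the change of variables behind the Kac–Rice formula [22].

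### C. Organizations

Section II defines the model, and Section III describes the hard losses and the estimator. Section IV states the bounds, which Section V applies to overlapping cells. Section VI concludes. The remaining proofs are in the appendices.

## II. System Model

### A. Background: FedMes

There are $K$ clients and $L$ ESs, each covering at most $n$ clients. Two ESs are adjacent if they cover a common client. In a round of FedMes, each client averages the models of the ESs that cover it, takes local gradient steps, and uploads the result to those ESs. Each ES forms a weighted average of its uploads. After $T$ rounds the output is

$$\mathbf w^f=\frac1L\sum_{i=1}^L\mathbf w^{(i)}.\tag{1}$$

We call a *protocol* any procedure with this communication pattern. Its messages, memory and computation are unrestricted, it may use shared randomness, and (1) may be replaced by any fixed linear combination. This includes FedMes with any weights, step sizes and client selection.

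### B. Problem Setup: Averaging With Limited Views

Let $z_1,\dots,z_M$ be independent samples from an unknown distribution $P$. Each sample specifies a loss $f(\cdot;z)$ on $\mathbb R^d$. The goal is to estimate the minimizer $\mathbf w^*$ of $F(\mathbf w)=\mathbb E f(\mathbf w;z)$, which we assume finite.

An *$(L,N)$ averaging scheme* outputs

$$\mathbf w^f=\sum_{i=1}^L\mathbf g_i\big((z_j)_{j\in S_i},U\big),\qquad |S_i|\le N.\tag{2}$$

The seed $U$ is independent of the data. The *views* $S_i$ may overlap and may depend on $U$. The measurable maps $\mathbf g_i$ are arbitrary and absorb the averaging weights.

We measure $\mathbb E\|\mathbf w^f-\mathbf w^*\|^2$. Multiplying a lower bound by $\mu/2$ gives one for $\mathbb EF(\mathbf w^f)-F(\mathbf w^*)$. The parameters $\mu$, $\beta$ and $\sigma$ describe strong convexity, smoothness and noise, as specified in Section IV, and $\kappa=\beta/\mu$. The letters $c,C$ denote positive absolute constants that may change from line to line.

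## III. Proposed Constructions

### A. Hard Losses

We begin with a way to share one bit among $\ell$ positions.

*Lemma 1:* For every $\ell\ge1$ there are disjoint nonempty sets $\mathcal C_0,\mathcal C_1\subset\{0,1\}^\ell$, with $\mathbf 0\in\mathcal C_0$, such that:

1. Distinct words of $\mathcal C_0\cup\mathcal C_1$ differ in at least $\ell/40$ positions.
2. On any fewer than $\ell/40$ positions, a uniform word of $\mathcal C_0$ and a uniform word of $\mathcal C_1$ have the same distribution.

Next we build a loss whose minimizer displays the bit. Write $\mathbf w=(\mathbf x,y)\in\mathbb R^\ell\times\mathbb R$. Given $\delta>0$, set $\Delta=\delta/(2\mu)$ and $R=\Delta\sqrt\ell$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/400]$ and 0 on $[1/200,\infty)$. Define

$$D_{\mathbf a}(\mathbf x)=\frac1\ell\sum_{i=1}^\ell\sin^2\!\Big(\frac\pi2\Big(\frac{x_i}\Delta-a_i\Big)\Big),\qquad \psi(\mathbf x)=\sum_{\mathbf a\in\mathcal C_1}\chi(D_{\mathbf a}(\mathbf x)),\tag{3}$$

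$$f_0(\mathbf x,y)=\mu(\|\mathbf x\|^2+y^2)-2\mu\tau R\,\sin\!\Big(\frac{y-\tau}R\Big)\psi(\mathbf x).\tag{4}$$

*Lemma 2:* There is an absolute $c_1>0$ such that, for $\tau=c_1R$, we have $\mu I\preceq\nabla^2f_0\preceq3\mu I$. Moreover, for $\mathbf t\in\mathbb Z^\ell$ and $j\in\{0,1\}$,

$$\mathbf t\bmod2\in\mathcal C_j\quad\Longrightarrow\quad\arg\min\{f_0(\mathbf x,y)-\delta\langle\mathbf t,\mathbf x\rangle\}=(\Delta\mathbf t,\,j\tau).\tag{5}$$

Given $p\ge2$ and $H>0$, replace $D_{\mathbf a}$ by $\|\mathbf x-\Delta\mathbf a\|^2/R^2$ and take $\tau=c_p\min\{R,HR^p/\mu\}$ for a suitable $c_p>0$ depending only on $p$. Then the Hessian bounds still hold, (5) holds for $\mathbf t\in\{0,1\}^\ell$, and all derivatives of $f_0$ of order $p+1$ along unit vectors are at most $H$ in absolute value.

In low dimension the code is short, so we also hide each share in the parity of an integer. For $q\ge1$, define a prior $\Pi_j$ on $\{0,\dots,q\}^\ell$ as follows. Draw $\mathbf a$ uniformly from $\mathcal C_j$. Then draw the $t_i$ independently from the binomial distribution with parameters $(q,1/2)$, conditioned on $t_i\equiv a_i\pmod 2$.

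*Lemma 3:* Every polynomial in $\mathbf t$ of degree less than $q\ell/40$ has the same mean under $\Pi_0$ and $\Pi_1$.

Lemmas 1–3 are proved in Appendix A.

### B. A Low-Bias Estimator

To gain from averaging, an ES should accept a large variance in exchange for a small bias. In this subsection we divide all losses by $\mu$. If $\varphi$ is a probability density concentrated near zero, then

$$\mathbf w^*\approx\int\mathbf w\,\varphi(\nabla F(\mathbf w))\det\nabla^2F(\mathbf w)\,d\mathbf w,$$

because $\nabla F$ is a diffeomorphism that sends $\mathbf w^*$ to zero. The determinant has an unbiased estimator. If $\varphi$ is band-limited, the other factor has a nearly unbiased one. We use the Jackson kernel

$$\varphi(\mathbf u)=\Big(\frac3{2\pi\alpha}\Big)^d\prod_{j=1}^d\Big(\frac{\sin(u_j/\alpha)}{u_j/\alpha}\Big)^4=\Big(\frac3{2\pi\alpha}\Big)^d\mathbb E_{\boldsymbol\xi}\,e^{\mathrm i\langle\boldsymbol\xi,\mathbf u\rangle/\alpha}.\tag{6}$$

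Here the coordinates of $\boldsymbol\xi$ are independent, each a sum of four independent uniform variables on $[-1,1]$. Thus $\|\boldsymbol\xi\|\le4\sqrt d$. The density $\varphi$ has second moment $3\alpha^2d/4$.

**Algorithm 1** Low-Bias Model at One ES

**Input:** $N$ samples and a number $h$ with $d\le h\le N/(402\kappa^2)$.

1. Set $J=\lceil133\kappa^2h\rceil$, $b=\lfloor N/(3J)\rfloor$, $n_0=Jb$, $s=\sigma/(\mu\sqrt d)$, $\rho=s\sqrt{h/n_0}$ and $\alpha=s\sqrt{d/(n_0h)}$.
2. Let $\mathbf w_0$ minimize the average loss of $n_0$ samples.
3. From $J$ new batches of size $b$, form the average gradient maps $\bar{\mathbf g}_1,\dots,\bar{\mathbf g}_J$. Set
$$\hat\varphi(\mathbf w)=\Big(\frac3{2\pi\alpha}\Big)^d\operatorname{Re}\mathbb E_{\boldsymbol\xi}\sum_{j=0}^J\frac{\mathrm i^j}{j!}\prod_{l=1}^j\frac{\langle\boldsymbol\xi,\bar{\mathbf g}_l(\mathbf w)\rangle}\alpha.$$
4. Take $d$ further samples. Let $\hat D(\mathbf w)$ be the determinant of the matrix whose $j$th row is the $j$th row of the Hessian of the $j$th sample at $\mathbf w$.

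**Output:** $\displaystyle\hat{\mathbf w}=\mathbf w_0+\int_{\|\mathbf w-\mathbf w_0\|\le\rho}(\mathbf w-\mathbf w_0)\,\hat\varphi(\mathbf w)\hat D(\mathbf w)\,d\mathbf w$.

Since $d\le J\le134\kappa^2h\le N/3$, we have $N/6\le n_0\le N/3$, and at most $N$ samples are used. The algorithm serves to show that the lower bound is tight. We do not claim that it is computationally efficient.

## IV. Theoretical Results

We use the following assumptions.

*Assumption 1:* Every loss is twice continuously differentiable, with $\mu I\preceq\nabla^2f(\mathbf w;z)\preceq\beta I$.

*Assumption 2:* For all $\mathbf w,\mathbf u\in\mathbb R^d$,
$$\mathbb E\exp\langle\mathbf u,\nabla f(\mathbf w;z)-\nabla F(\mathbf w)\rangle\le\exp\big(\sigma^2\|\mathbf u\|^2/(2d)\big).$$

Assumption 2 implies that the gradient variance is at most $\sigma^2$. Our lower bounds therefore also hold under the smoothness, convexity and variance assumptions of [1]. We omit its uniform bound on gradients, which no strongly convex function satisfies on all of $\mathbb R^d$.

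Let $\mathbf w_N$ minimize the average loss of $N$ samples. Strong convexity gives

$$\|\mathbf w_N-\mathbf w^*\|\le\frac1\mu\Big\|\frac1N\sum_{j=1}^N\nabla f(\mathbf w^*;z_j)\Big\|,\qquad\mathbb E\|\mathbf w_N-\mathbf w^*\|^2\le\frac{\sigma^2}{\mu^2N}.\tag{7}$$

This is the benchmark for one ES. Pooling $L$ disjoint views would divide it by $L$.

*Theorem 1:* Let $d\ge2$ and $\beta\ge3\mu$. For every $(L,N)$ averaging scheme there is a distribution satisfying Assumptions 1 and 2 for which

$$\mathbb E\|\mathbf w^f-\mathbf w^*\|^2\ge\frac{c\,\sigma^2}{\mu^2N\min\{1+(\ln L)/d,\;N\}}.\tag{8}$$

*Proof:* See Appendix B. ∎

*Theorem 2:* Suppose that $L$ ESs have disjoint views of $N$ samples each. There is an averaging scheme such that, under Assumptions 1 and 2,

$$\mathbb E\|\mathbf w^f-\mathbf w^*\|^2\le\frac{C\kappa^2\sigma^2}{\mu^2N\,(1+\min\{\ln L,N\}/d)}.\tag{9}$$

*Proof:* See Appendix C. ∎

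For bounded $\kappa\ge3$ and $\ln L\le N$, the two bounds agree up to constants. Doubling the number of ESs then adds only order $1/d$ to their effective number. When $d\ge\ln L$, the optimal average is no better than one ES, up to a constant.

Additional smoothness does help, and the next result limits by how much.

*Theorem 3:* Let $p\ge2$, $H>0$, $\beta\ge3\mu$ and $d\ge1+40\log_2(2L)$. For every $(L,N)$ averaging scheme there is a distribution satisfying Assumptions 1 and 2, whose losses have derivatives of order $p+1$ along unit vectors bounded by $H$, such that

$$\mathbb E\|\mathbf w^f-\mathbf w^*\|^2\ge c'_p\min\Big\{\frac{\sigma^2}{\mu^2N},\ \frac{H^2}{\mu^2}\Big(\frac{\sigma^2}{\mu^2N}\Big)^p\Big\},$$

where $c'_p>0$ depends only on $p$.

*Proof:* See Appendix B. ∎

With only a variance bound on the noise, the dependence on $L$ can be removed altogether.

*Proposition 1:* Let $\beta\ge3\mu$ and $d\ge40N+2$. For every $L$ and every $(L,N)$ averaging scheme whose output has a finite mean, there is a distribution satisfying Assumption 1, with gradient variance at most $\sigma^2$, such that

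$$\|\mathbb E\mathbf w^f-\mathbf w^*\|\ge\frac{c\,\sigma}{\mu\sqrt N}.$$

*Proof:* See Appendix D. ∎

Taking $L=1$ and comparing with (7), the minimax bias of an $N$-sample estimator in this class has the same order as its minimax root mean squared error.

## V. Results for Overlapping Cells

Let $V_i(r)$ be the number of clients covered by ESs within $r$ hops of ES $i$. An upload reaches the covering ESs in the same round and advances at most one hop in each later round. Hence a sample first used in round $t$ can influence ES $i$ by round $T$ only if its client is counted in $V_i(T-t)$. We assume $\beta\ge3\mu$ throughout this section.

### A. The (Client IID, Cell IID) Setup

Suppose that every client draws $B$ new samples from $P$ in each round. Every $T$-round protocol is then an $(L,N_T)$ averaging scheme, where

$$N_T=B\max_i\sum_{r=0}^{T-1}V_i(r).$$

*Corollary 1:* If $d\ge\max\{2,\ln L\}$, the minimax error of $T$-round protocols under Assumptions 1 and 2 is $\Theta(\sigma^2/(\mu^2N_T))$ on every cell topology, with absolute constants.

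*Proof:* The lower bound is Theorem 1. For the upper bound, forward all samples toward an ES attaining $N_T$, output its empirical minimizer, and use (7). ∎

The matching protocol forwards data, which the model permits. Privacy or bandwidth constraints can only increase the minimax error.

On a ring, $V_i(r)\le n(2r+1)$. On a hexagonal layout, $V_i(r)\le n(3r^2+3r+1)$. Table I lists the resulting necessary conditions for reaching the pooled-data error $O(\sigma^2/(\mu^2BKT))$. The last column uses Theorem 3 with $p=2$, its dimension condition, and fixed $H,\mu,\sigma$.

**TABLE I. Rounds necessary to reach the pooled-data error**

| Topology | Bound on $N_T$ | Assumptions 1 and 2 | With Lipschitz Hessians |
|---|---|---|---|
| No overlap | $BnT$ | Impossible unless $K=O(n)$ | $\Omega(K/(Bn^2))$ |
| Ring | $BnT^2$ | $\Omega(K/n)$ | $\Omega((K/(Bn^2))^{1/3})$ |
| Hexagonal | $BnT^3$ | $\Omega(\sqrt{K/n})$ | $\Omega((K/(Bn^2))^{1/5})$ |

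For equally loaded cells with bounded overlap multiplicity, $K/n$ is of order $L$. Under Assumptions 1 and 2, a number of rounds comparable to the diameter of the ring or hexagonal layout is thus necessary, although the clients are statistically identical.

*Remark 1:* For identical clients and fixed $\mu,\beta$, the first term in [1, Theorem 1] is $O(\sigma^2/(BKT)+\|\mathbf w(0)-\mathbf w^*\|^2/T)$ in our notation. When $d\ge\ln L$, our hard instances have $\|\mathbf w^*\|^2=O(\sigma^2/N_T)$. With $\mathbf w(0)=\mathbf 0$, that term is therefore $o(\sigma^2/N_T)$ whenever $T\to\infty$ and $N_T=o(BKT)$. By Corollary 1, no protocol satisfies a bound consisting of the first term alone on such layouts.

### B. The (Client Non-IID, Cell IID) Setup

Now suppose that each client's entire loss is one independent sample from $P$ and is known to that client exactly. Here $\sigma$ measures heterogeneity. The target is the minimizer $\mathbf w_K$ of the average of the $K$ client losses. Put $N=\max_iV_i(T-1)$.

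*Corollary 2:* There is an absolute $c>0$ such that, if $d\ge\max\{2,\ln L\}$ and $N\le cK$, the minimax value of $\mathbb E\|\mathbf w^f-\mathbf w_K\|^2$ under Assumptions 1 and 2 is $\Theta(\sigma^2/(\mu^2N))$.

*Proof:* We have $\|\mathbf w^f-\mathbf w_K\|^2\ge\frac12\|\mathbf w^f-\mathbf w^*\|^2-\|\mathbf w_K-\mathbf w^*\|^2$. Apply Theorem 1 to the first term and (7) to the second. For the upper bound, use the empirical minimizer of the largest view and apply (7) twice. ∎

### C. The (Client Non-IID, Cell Non-IID) Setup

Finally, let the client losses $F_k$ be deterministic, with average $F$. Say that ES $i$ *hears* the clients counted in $V_i(T-1)$.

*Proposition 2:* Let $d\ge2$. Suppose that the clients can be split into $q$ equal groups so that each ES hears nobody from at least one group. For every protocol and $\zeta>0$ there are losses satisfying Assumption 1, with $\|\nabla F_k-\nabla F\|\le\zeta$ everywhere, such that

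$$\mathbb E\|\mathbf w^f-\mathbf w^*\|^2\ge\frac{c\,\zeta^2}{\mu^2q^2}.$$

*Proof:* See Appendix D. ∎

On a ring with $K$ divisible by 3, this applies with $q=3$ while $n(2T-1)\le K/3$. It also applies after one round in the three-cell topology of [1] with all clients in pairwise overlaps, where each ES hears two thirds of them. In both cases, no protocol improves by more than a constant on the bound $\zeta^2/\mu^2$ achieved by one client training alone.

## VI. Conclusion

We determined the worst-case value of the final average in edge-based FL with smooth and strongly convex losses. Once the dimension exceeds $\ln L$, the optimal error is set by the number of samples that can reach a single ES. Any larger gain from distant cells must then come through the overlapping areas.

The results concern linear merging, and the hard instance depends on the horizon. They do not exclude faster asymptotic behavior on a fixed loss. Nonlinear merging rules and the dependence of (9) on $\kappa$ remain to be understood.

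## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1:* For $\ell\le40$, take the words of even and odd weight.

Otherwise put $m=\ell+1$ and choose a uniformly random subspace of $\mathbb F_2^m$ of dimension $\lfloor m/2\rfloor$. A fixed nonzero vector lies in this subspace or its dual with probability at most $3\cdot2^{-m/2}$. At most $2^{0.29m}$ vectors have weight at most $m/20$, and $3\cdot2^{-0.21m}<1$. Hence some subspace has both minimum distance and dual distance greater than $m/20$.

Let $\mathcal C_j$ consist of its words with last coordinate $j$, with that coordinate deleted. Distinct words then differ in more than $m/20-1\ge\ell/40$ positions. By the dual distance, any set of at most $m/20$ coordinates of a uniform codeword is uniformly distributed. Such a set can contain the last coordinate together with any fewer than $\ell/40$ others. This proves that both sets are nonempty and gives the second property. ∎

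*Proof of Lemma 2:* At a position where $\mathbf a$ and $\mathbf a'$ differ, the two summands in (3) add to 1. Thus $D_{\mathbf a}+D_{\mathbf a'}\ge1/40$ for distinct codewords, and the terms of $\psi$ have disjoint closed supports.

Direct differentiation gives $\|\nabla D_{\mathbf a}\|\le\pi/(2R)$. The Hessian of $D_{\mathbf a}$ is diagonal, with norm at most $\pi^2/(2R^2)$. Therefore

$$0\le\psi\le1,\qquad\|\nabla\psi\|\le C/R,\qquad\|\nabla^2\psi\|\le C/R^2.$$

The function $\eta(y)=\tau R\sin((y-\tau)/R)$ satisfies $|\eta^{(j)}|\le\tau R^{1-j}$. Hence $\|\nabla^2(\eta\psi)\|\le C\tau/R\le1/2$ for small $c_1$. Since $\nabla^2f_0=2\mu(I-\nabla^2(\eta\psi))$, the Hessian bounds follow.

The value $\ell D_{\mathbf a}(\Delta\mathbf t)$ is the Hamming distance between $\mathbf a$ and $\mathbf t\bmod2$. So if $\mathbf t\bmod2\in\mathcal C_j$, then $\psi$ equals $j$ near $\Delta\mathbf t$. At $\mathbf x=\Delta\mathbf t$, the gradient of the objective in (5) is $(\mathbf 0,\,2\mu(y-j\eta'(y)))$. It vanishes at $y=j\tau$ because $\eta'(\tau)=\tau$. Strong convexity proves (5).

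For the modified $D_{\mathbf a}$, the supports lie in balls of radius $R/\sqrt{200}$ whose centers are at least $R/\sqrt{40}$ apart, so they are again disjoint. The value $\ell D_{\mathbf a}(\Delta\mathbf t)$ is the same Hamming distance for binary $\mathbf t$. Along any unit-speed line, $D_{\mathbf a}$ is quadratic, with first derivative at most $C/R$ on the support and second derivative $2/R^2$.

Thus the $j$th directional derivatives of $\psi$ are at most $C_jR^{-j}$, and those of $\eta\psi$ are at most $C'_j\tau R^{1-j}$, with constants depending only on $j$. The stated $\tau$ gives both $C'_2\tau/R\le1/2$ and $2\mu C'_{p+1}\tau R^{-p}\le H$. The proof of (5) is unchanged. ∎

*Proof of Lemma 3:* For an integer $e\ge0$,

$$\mathbb E[t_i^e\mid\mathbf a]=2^{-q}\sum_{t=0}^q\binom qt t^e+(-1)^{a_i}\,2^{-q}\sum_{t=0}^q\binom qt(-1)^tt^e.$$

The second sum vanishes when $e<q$. Hence $\mathbb E[\prod_it_i^{e_i}\mid\mathbf a]$ depends only on the positions with $e_i\ge q$. If $\sum_ie_i<q\ell/40$, there are fewer than $\ell/40$ such positions, and Lemma 1 applies. ∎

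## Appendix B: Proofs of Theorems 1 and 3

*1) The instances:* Set

$$\ell=d-1,\quad q=\min\Big\{\Big\lceil\frac{40\log_2(2L)}\ell\Big\rceil,\,40N+1\Big\},\quad\varepsilon^2=\frac q{80eN},\quad\delta=\frac{\sigma\varepsilon}{q\sqrt d}.$$

Then $\varepsilon<1$. For $\mathbf t\in\{0,\dots,q\}^\ell$, let a sample $\mathbf z\in\{-1,1\}^\ell$ have independent coordinates with means $\varepsilon t_i/q$. Its loss is

$$f(\mathbf x,y;\mathbf z)=f_0(\mathbf x,y)-\frac\sigma{\sqrt d}\langle\mathbf z,\mathbf x\rangle.$$

Assumption 1 follows from Lemma 2, and Assumption 2 from Hoeffding's lemma. The mean loss is $f_0-\delta\langle\mathbf t,\mathbf x\rangle$. By (5), the last coordinate of $\mathbf w^*$ is $j\tau$ on the support of $\Pi_j$, and it is zero at $\mathbf t=\mathbf 0$.

*2) The mean of the output:* Fix the seed $U$, and let $G$ be the last coordinate of (2). It is a function of the signs $z_{j,i}$, so it has a multilinear expansion

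$$G=\sum_I\hat G(I)\prod_{(j,i)\in I}z_{j,i}.$$

Every set $I$ with $\hat G(I)\ne0$ lies in $S_k\times\{1,\dots,\ell\}$ for some ES $k$. At $\mathbf t=\mathbf 0$ the signs are uniform, so $\sum_I\hat G(I)^2=\mathbb E_{\mathbf 0}G^2$.

Under $\mathbf t$, the monomial indexed by $I$ has mean $\prod_{(j,i)\in I}(\varepsilon t_i/q)$. This is a polynomial of degree $|I|$ in $\mathbf t$ with values in $[0,\varepsilon^{|I|}]$. Put $r=q\ell/40$. By Lemma 3, sets with $|I|<r$ contribute equally under the two priors. Cauchy–Schwarz gives

$$|\mathbb E_{\Pi_1}G-\mathbb E_{\Pi_0}G|^2\le\mathbb E_{\mathbf 0}G^2\cdot L\sum_{m\ge r}\binom{N\ell}m\varepsilon^{2m}.\tag{10}$$

If $q=40N+1$, then $r>N\ell$ and the sum is zero. Otherwise $r\ge\log_2(2L)$. Each term is then at most $(eN\ell\varepsilon^2/r)^m=2^{-m}$, so the sum is at most $2^{1-r}\le1/L$. In both cases the right side of (10) is at most $\mathbb E_{\mathbf 0}G^2$.

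*3) The error:* Write $\tau=(\tau-\mathbb E_{\Pi_1}G)+(\mathbb E_{\Pi_1}G-\mathbb E_{\Pi_0}G)+\mathbb E_{\Pi_0}G$. It follows that

$$\tau^2\le3\big(\mathbb E_{\Pi_1}(G-\tau)^2+\mathbb E_{\mathbf 0}G^2+\mathbb E_{\Pi_0}G^2\big).$$

The instances and priors do not depend on $U$. After integrating over $U$, some instance therefore has mean squared error at least $\tau^2/9$. Finally,

$$R^2=\frac{\sigma^2\ell}{320e\,\mu^2Nqd}\ge\frac{\sigma^2}{640e\,\mu^2Nq},\qquad q\le C\min\Big\{1+\frac{\ln L}d,\,N\Big\}.$$

Since $\tau=c_1R$, Theorem 1 follows. Also $\|\mathbf w^*\|\le qR+\tau$, which gives the bound used in Remark 1.

Under the dimension condition of Theorem 3, we have $q=1$. Then $\mathbf t$ is binary and $R$ is of order $\sigma/(\mu\sqrt N)$. The same argument with the second loss of Lemma 2 proves Theorem 3. ∎

## Appendix C: Proof of Theorem 2

Set $h=\min\{\ln L,N\}/(402\kappa^2)$. If $h<d$, then (7) already implies (9). Otherwise, every ES runs Algorithm 1 and we average the outputs.

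Divide the losses by $\mu$, so that their Hessians lie between $I$ and $\kappa I$. Put

$$e_0=\alpha\sqrt d=\frac{sd}{\sqrt{n_0h}}.$$

We show that one output has bias at most $4e_0$, and that averaging reduces the variance to at most $e_0^2$.

*1) The initial estimate:* Let $X=\|\mathbf w_0-\mathbf w^*\|$. By (7), $X\le\|\mathbf v\|$, where $\mathbf v$ is a mean of $n_0$ centered gradients. Thus $\mathbb EX^2\le ds^2/n_0$.

Assumption 2 gives $\mathbb Ee^{\langle\mathbf u,\mathbf v\rangle}\le e^{s^2\|\mathbf u\|^2/(2n_0)}$. Averaging over a centered Gaussian $\mathbf u$ with covariance $n_0I/(2s^2)$ yields

$$\mathbb Ee^{h(X/\rho)^2/4}\le2^{d/2}\le e^{h/2}.$$

Since $\lambda x\le\lambda^2+x^2/4$, we obtain

$$\mathbb Ee^{\lambda hX/\rho}\le e^{h(\lambda^2+1/2)}\qquad(\lambda\ge0).\tag{11}$$

Let $\mathcal B$ be the integration ball. For $\mathbf w\in\mathcal B$ we have $\|\nabla F(\mathbf w)\|\le\kappa(\rho+X)$. As $\rho\sqrt d/\alpha=h$,

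$$|\langle\boldsymbol\xi,\nabla F(\mathbf w)\rangle|/\alpha\le\Lambda:=4\kappa h(1+X/\rho).\tag{12}$$

The unit ball has volume at most $(2\pi e/d)^{d/2}$, so

$$A:=\operatorname{vol}(\mathcal B)\Big(\frac{3\kappa}{2\pi\alpha}\Big)^d\le\Big(\frac{2\kappa h}d\Big)^d\le e^{2\kappa h}.\tag{13}$$

*2) The bias:* The determinant is multilinear in its rows, which are independent. Hence $\mathbb E\hat D(\mathbf w)=\det\nabla^2F(\mathbf w)$. Hadamard's inequality gives $|\hat D|\le\kappa^d$.

By independence of the batches, the sum in Step 3 has mean equal to the degree-$J$ Taylor polynomial of $e^{\mathrm ix}$ at $x=\langle\boldsymbol\xi,\nabla F(\mathbf w)\rangle/\alpha$. By (12), the remainder is at most

$$\Lambda^{J+1}/(J+1)!\le e^{-J}e^{e\Lambda}.$$

Since $\hat\varphi$ and $\hat D$ are independent, $\mathbb E[\hat{\mathbf w}\mid\mathbf w_0]$ lies within $\rho Ae^{-J}e^{e\Lambda}$ of

$$\tilde{\mathbf w}=\mathbf w_0+\int_{\mathcal B}(\mathbf w-\mathbf w_0)\,\varphi(\nabla F(\mathbf w))\det\nabla^2F(\mathbf w)\,d\mathbf w.$$

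Equation (11) gives $\mathbb Ee^{e\Lambda}\le e^{130\kappa^2h}$. By (13) and the choice of $J$, the expected distance is at most $\rho e^{-h}\le e_0$.

Let $W=(\nabla F)^{-1}$. This map is 1-Lipschitz, and $W(\mathbf 0)=\mathbf w^*$. Let $\mathbf Y$ have density $\varphi$. A change of variables gives $\tilde{\mathbf w}=\mathbb E_{\mathbf Y}\mathbf Z$, where $\mathbf Z=W(\mathbf Y)$ if $W(\mathbf Y)\in\mathcal B$ and $\mathbf Z=\mathbf w_0$ otherwise.

If $W(\mathbf Y)\notin\mathcal B$ and $X\le\rho/2$, then $X\le\|W(\mathbf Y)-\mathbf w^*\|\le\|\mathbf Y\|$. In all cases, therefore,

$$\|\mathbf Z-\mathbf w^*\|\le\|\mathbf Y\|+X\mathbf 1\{X>\rho/2\}\le\|\mathbf Y\|+2X^2/\rho.$$

The right side has mean at most $\alpha\sqrt d+2ds^2/(n_0\rho)=3e_0$. Thus $\|\mathbb E\hat{\mathbf w}-\mathbf w^*\|\le4e_0$.

*3) The variance:* Condition on $\mathbf w_0$ and fix $\mathbf w\in\mathcal B$ and $\boldsymbol\xi$. Each factor $\langle\boldsymbol\xi,\bar{\mathbf g}_l(\mathbf w)\rangle/\alpha$ has mean at most $\Lambda$ in absolute value and variance at most $16ds^2/(b\alpha^2)=16Jh$.

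By independence and Minkowski's inequality, the sum in Step 3 has $L^2$ norm at most $\exp(\Lambda+4\sqrt{Jh})$. Applying Minkowski's inequality to the integral, and then (11), (13) and $J\le134\kappa^2h$, gives

$$\mathbb E\|\hat{\mathbf w}-\mathbf w_0\|^2\le\rho^2A^2e^{8\sqrt{Jh}}\,\mathbb Ee^{2\Lambda}\le\rho^2e^{170\kappa^2h}.$$

As $\mathbb EX^2\le\rho^2$, the variance of $\hat{\mathbf w}$ is at most $4\rho^2e^{170\kappa^2h}$. The $L\ge e^{402\kappa^2h}$ outputs are independent, so their average has variance at most $4\rho^2e^{-2h}\le e_0^2$.

The mean squared error is thus at most

$$17e_0^2=\frac{17\sigma^2d}{\mu^2n_0h}.$$

Since $n_0\ge N/6$ and $h\ge d$, this proves (9). ∎

## Appendix D: Proofs of Propositions 1 and 2

In both proofs, we add $\mu$ times the squared norm of any unused coordinates to every loss. This preserves the Hessian bounds.

*Proof of Proposition 1:* Take $\ell=40N+1$ and $\delta=\sigma/\ell$. For a codeword $\mathbf a$, a sample is $(i,a_i)$ with $i$ uniform in $\{1,\dots,\ell\}$. Its loss is $f_0(\mathbf x,y)-\sigma a_ix_i$. The gradient variance is at most $\sigma^2$, and the mean loss is $f_0-\delta\langle\mathbf a,\mathbf x\rangle$.

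Any $N$ samples reveal fewer than $\ell/40$ positions. By Lemma 1, their joint distribution is the same for $\mathbf a$ uniform in $\mathcal C_0$ as for $\mathbf a$ uniform in $\mathcal C_1$. For each seed, every summand of (2) therefore has the same mean in the two cases, and so does their sum.

By (5), the $y$-coordinate of the minimizer is $0$ in the first case and $\tau$ in the second. Some codeword thus gives bias at least $\tau/2=c_1\sigma/(4\mu\sqrt\ell)$. ∎

*Proof of Proposition 2:* Take $\ell=1$, $\mathcal C_0=\{0\}$, $\mathcal C_1=\{1\}$ and $\delta=\zeta/q$. Given bits $b_1,\dots,b_q$, assign the loss $f_0(x,y)-\zeta b_lx$ to every client in group $l$. The heterogeneity condition holds, and $F=f_0-\delta tx$ with $t=\sum_lb_l$. By (5), the $y$-coordinate of the minimizer is $0$ for even $t$ and $\tau$ for odd $t$.

Draw the bits uniformly, conditioned on their parity. Any $q-1$ of them are uniform under either parity, and each edge model depends on at most $q-1$ of them. For each seed, the output therefore has the same mean under both parities.

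The two mean squared errors consequently sum to at least $\tau^2/2$. After integrating over the seed, some instance has error at least $\tau^2/4$, where $\tau=c_1\zeta/(2\mu q)$. ∎
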